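# ONE LOGARITHM IS NECESSARY: THE EXACT ERROR FLOOR OF FIXED-POINT ITERATION ON CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a nonexpansive retract of a maximum-norm space, map values known to within $M$ suffice for a fixed-point residual of $4D/(k+2)+M$, where $D$ is the diameter and $k$ the number of steps. We extend this stability theorem to every norm and every compact convex domain, and we determine exactly what must replace the term $M$. For $0<2M\le D$, the minimax residual over these domains converges to
$$2M\ln\frac{eD}{2M}$$
as the number of queries grows. For $\gamma$-contractions with $2M\le(1-\gamma)D$, the limit is $(2M/\gamma)\ln(1/(1-\gamma))$. Dual Halpern iteration with a relaxed repair rule attains both limits without knowing $M$. The matching lower bounds hold for all randomized algorithms that know the norm, the domain and $M$, already on polytopes in the maximum norm. For nonexpansive maps, the bounds also agree within a factor of six at every finite horizon. As a consequence, we obtain the sharp minimal displacement of maps that are nonexpansive up to an additive constant.

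## 1 INTRODUCTION

With exact map values, Halpern iteration needs very little geometry. Its residual is $O(D/k)$ on any convex set of diameter $D$ in any normed space (Halpern, 1967; Sabach & Shtern, 2017; Contreras & Cominetti, 2023). In applications, however, the values come from sampling or from an inner solver. If each has error at most $M$, the classical recurrence can accumulate a residual of order $kM$.

Anonymous (2027) removes this accumulation in one geometry. When the norm is the maximum norm and the whole space retracts nonexpansively onto the domain, clipping each estimate against the preceding reply gives residual $4D/(k+2)+M$. That paper also proves that lossless repair on norm balls is impossible in any other norm. This obstruction concerns repair rules, so it leaves open which residuals other algorithms can reach.

For general norms, the best guarantee we know is due to Lee (2026), who shows that dual Halpern iteration accumulates error only at the rate $M\ln k$. Stopping after about $D/M$ steps gives a residual of order $M\ln(D/M)$, whereas constant maps give a lower bound of only $M$. We therefore ask: *on a general convex domain, how small a residual can any algorithm guarantee from values of accuracy $M$?*

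The answer is a single integral. For a Lipschitz constant $\gamma\in(0,1]$, put
$$\Phi(\delta)=\int_0^1\min\Big\{D,\ \frac{\delta}{1-\gamma+\gamma q}\Big\}\,dq. \tag{1}$$
The limiting minimax residual, which we call the *error floor*, equals $\Phi(2M)$. Two cases of (1) are
$$\Phi(\delta)=\delta\ln\frac{eD}{\delta}\quad(\gamma=1,\ 0<\delta\le D),\qquad \Phi(\delta)=\frac{\delta}{\gamma}\ln\frac1{1-\gamma}\quad(\gamma<1,\ \delta\le(1-\gamma)D).$$
The paper makes three contributions.

- **Stability in every norm.** A repair rule that permits additive slack gives residual $4D/(k+2)+2\Phi(2M)$ on every compact convex domain, and on every retract covered by Anonymous (2027). The error term does not grow with the horizon. A different choice of one parameter makes the bound converge to $\Phi(2M)$.
- **A matching lower bound for all algorithms.** No query budget guarantees a residual below $\Phi(2M)$ on all maximum-norm polytopes. In particular, for no constant $c$ does a bound $o(1)+cM$ hold uniformly over convex domains.
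- **A sharp approximate fixed-point theorem.** A self-map of a convex set that increases distances by at most $\delta\le D$ has minimal displacement at most $\delta\ln(eD/\delta)$, and equality occurs.

## 2 Related Work

**Anchoring with inexact values.** Bravo & Contreras (2026) control the errors of Halpern iteration by minibatching, and Diakonikolas et al. (2026a) use recursive anchoring. Dual Halpern iteration was introduced in Hilbert space by Yoon et al. (2024) and extended to normed spaces by Lee et al. (2026). For a nonexpansive map of the whole space with fixed point $x^*$ and errors of size $e_i$, Lee (2026, Theorem 2) analyzes general weights and obtains, in particular, the residual bound
$$\frac{8\|x_0-x^*\|}{k+4}+4\sum_{i<k}\frac{e_i}{k-i+2}.$$
Our upper bound uses the same recurrence and Lee's comparison of each iterate with all later ones. The order $M\ln(D/M)$ is thus implicit in that work. The new elements on this side are the slack repair and a truncation at the diameter, which give the horizon-free error term and its exact value.

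**Repair and geometry.** The starting point of this paper is Anonymous (2027). Its Theorem 2 is the maximum-norm guarantee above, its Theorem 7 characterizes the norms admitting lossless repair, and its Theorem 12 gives a one-step Euclidean amplification factor of $\sqrt2$. Our lower bound concerns the residual itself, so it also covers algorithms that enforce no consistency. Its ratio to $M$ is unbounded.

**Worst-case constructions and oracle complexity.** Recursively defined transport distances describe worst cases of averaging schemes with exact values (Baillon & Bruck, 1996; Bravo & Cominetti, 2018; Contreras & Cominetti, 2023). Our tree metric adapts this idea. Diakonikolas et al. (2026a; 2026b) prove maximum-norm lower bounds for arbitrary randomized algorithms with unbiased or exact oracles. Like their sign chain, our oracle releases a hidden string gradually. Their bounds limit the speed of convergence, while ours limits the attainable accuracy.

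**Combinatorial tools.** Obtaining a harmonic sum by counting cyclic rotations is the idea behind the lower bound of Pachl et al. (1984) for maximum finding on a ring. We combine it with a generating-function identity of the kind used in pattern avoidance (Guibas & Odlyzko, 1981). The hard map is a recursive distributional transformation in the sense of Aldous & Bandyopadhyay (2005).

## 3 The error floor: mechanism and guarantees

We first show that consistency up to an additive slack is available in every norm, and that it controls the residual. We then show that the resulting error term is optimal.

**Setting.** Let $X$ be a finite-dimensional real normed space, and let $C\subset X$ be nonempty and compact, with diameter at most $D$. We assume a nonexpansive retraction $R:\operatorname{conv}C\to C$. For convex $C$, this is the identity and imposes no condition. The unknown map $T:C\to C$ is $\gamma$-Lipschitz with $0<\gamma\le1$, and $\mathrm{res}_T(x)=\|x-T(x)\|$.

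An algorithm queries $x_0,\dots,x_{k-1}\in C$, receives estimates $v_j\in X$ with $\|v_j-T(x_j)\|\le M$, and returns $x_k\in C$. A randomized algorithm chooses each point as a measurable function of the history and an independent seed.

### 3.1 REPAIR WITH ADDITIVE SLACK

Replies $y_0,\dots,y_k\in C$ have *slack* $\delta$ if
$$\|y_l-y_i\|\le\gamma\|x_l-x_i\|+\delta\qquad(0\le i<l\le k). \tag{2}$$
Given $v_j$, let $y_j$ minimize over $C$ the convex function
$$\psi_j(y)=\max\Big\{\|y-v_j\|,\ \tfrac12\max_{i<j}\big(\|y-y_i\|-\gamma\|x_j-x_i\|\big)\Big\}. \tag{3}$$
The inner maximum is omitted at $j=0$, and ties are broken lexicographically. The rule does not use $M$ or $D$.

**Lemma 1 (Repair in any norm).** *For any queries and any estimates with errors at most $M$, the replies $y_0,\dots,y_{k-1}$ from (3), together with $y_k=T(x_k)$, have slack $2M$.*

The true value is always a candidate in (3), and its objective value is at most $M$ (Appendix A).

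Often no optimization is needed. If the estimates lie in $C$, the choice $y_j=v_j$ already has slack $2M$. So does the image of $v_j$ under a nonexpansive retraction of $X$ onto $C$, when one exists. A nearest point of $C$ always gives slack $4M$. With any of these three choices, the iteration below stores a constant number of vectors.

### 3.2 STABILITY IN EVERY NORM

Fix a horizon $k\ge1$, a parameter $a>1$ and a point $x_0\in C$. Starting from $z_0=y_{-1}=x_0$, run the dual Halpern recurrence
$$q_j=\frac{a}{k-j+a},\qquad z_{j+1}=z_j+(1-q_j)(y_j-y_{j-1}),\qquad x_{j+1}=R(z_{j+1}). \tag{4}$$

**Theorem 2 (Stability under additive slack).** *If the replies lie in $C$, then every $z_j$ lies in $\operatorname{conv}C$. If they also have slack $\delta$, then*
$$\|x_k-y_k\|\le\frac a{a-1}\Big(\frac{aD}{k+a}+\Phi(\delta)\Big). \tag{5}$$
*Hence, with the repair (3), every history with errors at most $M$ satisfies*
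$$\mathrm{res}_T(x_k)\le\frac a{a-1}\Big(\frac{aD}{k+a}+\Phi(2M)\Big). \tag{6}$$

At a stage with weight $q$, the distance from one reply to all later replies is multiplied by $\gamma(1-q)$ and increased by $\delta$. It therefore tracks $\delta/(1-\gamma+\gamma q)$, but it never exceeds $D$. The output averages these distances over $q$, which produces (1). Appendix A gives the proof.

For $a=2$, the bound (6) is $4D/(k+2)+2\Phi(2M)$. For $a=1+\sqrt k$, it converges to $\Phi(2M)$ for all $M$ simultaneously. On a cube, the full-history rule of Anonymous (2027, Appendix E.1.1) has slack zero for $\gamma=1$ and reply error at most $M$. Inequality (5) with $a=2$ then recovers the bound $4D/(k+2)+M$.

### 3.3 THE MATCHING LOWER BOUND

An algorithm that knows $C$ might hope to exploit its shape, as coordinate clipping does on a cube. On some polytopes, this knowledge does not lower the floor.

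**Theorem 3 (Lower bound for all algorithms).** *Fix $D,M,\eta>0$, $\gamma\in(0,1]$ and $k\ge1$. There are a polytope $C\subset\ell_\infty^d$ of diameter at most $D$ and finitely many pairs $(T_\sigma,v_\sigma)$ with the following properties. Each $T_\sigma:C\to C$ is $\gamma$-Lipschitz, and each $v_\sigma:C\to\mathbb R^d$ satisfies $\sup_x\|v_\sigma(x)-T_\sigma(x)\|\le M$. For uniformly random $\sigma$, every randomized algorithm making $k$ queries to $v_\sigma$ satisfies*
$$\Pr\{\mathrm{res}_{T_\sigma}(x_k)\ge\Phi(2M)-\eta\}\ge1-\eta.$$
*For $\gamma=1$, the statement also holds with $D/(k+1)$ in place of $\Phi(2M)$.*

The domain is built from probability distributions on labeled trees whose labels never increase away from the root. The map raises every label by one and places independent copies of the tree below a new root. An error of size $M$ conceals the label of this root, so each query gives access to only one new label (Appendix B).

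At a point of small residual, the labels of a tree would mostly agree with the raised labels of its copies. They cannot do so all the way around a cycle. We show that, for every $r$, at least one of the $r$ rotations of a cycle of length $r$ has a disagreement. Summing the resulting costs $1/r$ gives the logarithm. A sharp inequality accounting for truncation at $D$ then gives exactly (1) (Appendix C).

Let $r_k^*(D,M,\gamma)$ be the supremum, over all $(X,C)$ in our setting, of the minimax expected residual after $k$ queries. The algorithm may depend on $X$, $C$, $M$ and $\gamma$.

**Corollary 4 (Exact error floor).** *For all $D,M>0$, $\gamma\in(0,1]$ and $k\ge1$,*
$$\Phi(2M)\le r_k^*(D,M,\gamma)\le\left(\sqrt{\Phi(2M)+\frac D{k+1}}+\sqrt{\frac D{k+1}}\right)^2 .$$
*In particular, $r_k^*\to\Phi(2M)$ as $k\to\infty$. For $\gamma=1$ and $2M\le D$,*
$$1\le\frac{r_k^*(D,M,1)}{\max\{D/(k+1),\ 2M\ln(eD/(2M))\}}\le6 .$$

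### 3.4 ALMOST NONEXPANSIVE MAPS

The same constant appears in a statement without oracles. Kirk (1998) studied minimal displacement under the condition $\|f(x)-f(y)\|\le\max\{\|x-y\|,\delta\}$. We determine it under the weaker additive condition.

**Corollary 5 (Sharp minimal displacement).** *Let $0<\delta\le D$, and let $C$ be a nonempty convex set of diameter at most $D$ in a normed space of any dimension. If $f:C\to C$ satisfies $\|f(x)-f(y)\|\le\|x-y\|+\delta$ for all $x,y\in C$, then*
$$\inf_{x\in C}\|x-f(x)\|\le\delta\ln(eD/\delta).$$
*Equality holds for some such map on a convex subset of $\ell_\infty$.*

Appendix D completes the proofs of Theorem 3 and both corollaries.

## 4 Discussion and Conclusion

With exact values, convexity alone gives the rate $D/k$. With inexact values, it gives the floor $2M\ln(eD/(2M))$, and in the worst case nothing smaller. The coefficient one obtained by Anonymous (2027) therefore depends on the retraction as well as on the norm, since our hard instances also use the maximum norm. On maximum-norm retracts, that paper's error term remains smaller than the general term in (6).

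The results have three limitations. First, the hard polytope has very large dimension, depending on $k$, and queries must stay inside it. Theorem 3 does not determine the floor for norm balls or for maps defined on the whole space. Second, the estimates may leave $C$, as in Anonymous (2027). If they must lie in $C$, our proofs place the floor between $\Phi(M)$ and $\Phi(2M)$. Third, recurrence (4) needs the horizon in advance, and the general repair (3) stores the full history.

---

**Guide to the appendix.** Appendix A proves the upper bounds. Appendix B reduces oracle lower bounds to the construction of a geometric object, which we call a ladder. Appendix C constructs the ladder that matches (1), and Appendix D assembles the results.

## A REPAIR AND STABILITY

*Proof of Lemma 1.* We show by induction that $\psi_j(y_j)\le M$ for $j<k$. Suppose this holds at all indices $i<j$, where $j\le k$. Then $\|y_i-T(x_i)\|\le\|y_i-v_i\|+M\le2M$, and so
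$$\|T(x_j)-y_i\|\le\gamma\|x_j-x_i\|+2M\qquad(i<j). \tag{7}$$
For $j<k$, this gives $\psi_j(y_j)\le\psi_j(T(x_j))\le M$, completing the induction. The inequalities $\psi_l(y_l)\le M$ give (2) with $\delta=2M$ for $l<k$, and (7) gives it for $l=k$. □

*Proof of Theorem 2.* Set $q_{-1}=0$, and note that $q_0<\dots<q_k=1$. Induction in (4) gives
$$z_l=\sum_{i=0}^{l-1}(q_i-q_{i-1})y_{i-1}+(1-q_{l-1})y_{l-1}\in\operatorname{conv}C. \tag{8}$$
For $0\le i<l\le k$, it follows that
$$z_l-z_i=\sum_{r=i}^{l-2}(q_{r+1}-q_r)(y_r-y_{i-1})+(1-q_{l-1})(y_{l-1}-y_{i-1}).$$
These coefficients are nonnegative and sum to $1-q_i$. Put $B_i=\max_{i\le l\le k}\|y_l-y_{i-1}\|$ for $0\le i\le k$. Since $R$ is nonexpansive, (2) yields
$$B_i\le D,\qquad B_{i+1}\le\delta+\gamma(1-q_i)B_i .$$

Define
$$t_i=1-\gamma+\gamma q_i,\qquad p_i=\prod_{r=0}^{i-1}(1-q_r),\qquad c=\frac{a\delta}{a-1}.$$
Because $t_i\ge q_i$, we have
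$$\frac1{t_i}-\frac1{t_{i+1}}=\frac{\gamma(q_{i+1}-q_i)}{t_it_{i+1}}\le\frac1{q_i}-\frac1{q_{i+1}}=\frac1a .$$
We claim that $B_i\le c/t_i+Dp_i$. This holds at $i=0$ because $p_0=1$. If it holds at $i$, then $c-\delta=c/a$ gives
$$B_{i+1}\le\delta+(1-t_i)\frac c{t_i}+Dp_{i+1}=\frac c{t_i}-\frac ca+Dp_{i+1}\le\frac c{t_{i+1}}+Dp_{i+1}.$$

By (8), $z_k=\sum_{i=0}^k(q_i-q_{i-1})y_{i-1}$. Since $R(y_k)=y_k$,
$$\|x_k-y_k\|\le\sum_{i=0}^k(q_i-q_{i-1})B_i\le\sum_{i=0}^k(q_i-q_{i-1})\min\{D,c/t_i\}+DZ,$$
where $Z=\sum_{i=0}^k(q_i-q_{i-1})p_i$. The sum on the right is a right-endpoint Riemann sum of a nonincreasing function. It is therefore at most $\Phi(c)\le\frac a{a-1}\Phi(\delta)$.

Summation by parts, with $p_{k+1}=0$, gives $Z=\sum_{i=0}^kq_i^2p_i$. For $i\ge1$, we have $q_i-q_{i-1}=q_iq_{i-1}/a\le q_i^2/a$. Hence $Z\le q_0+Z/a$, that is, $Z\le\frac a{a-1}\cdot\frac a{k+a}$. This proves (5). Taking $y_k=T(x_k)$ and applying Lemma 1 proves (6). □

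## B FROM LADDERS TO ORACLE LOWER BOUNDS

A *ladder* of height $L$ and gap $\delta\ge0$ consists of:

1. a polytope $K$ of diameter at most $D$ in a finite-dimensional maximum-norm space;
2. affine nonexpansive maps $P_0,\dots,P_L:K\to K$ with $P_iP_j=P_{\min(i,j)}$ and $P_L=\mathrm{Id}$, whose images we denote by $K_j=P_jK$;
3. a $\gamma$-Lipschitz map $S:K\to K$ such that
$$\|P_iS(u)-P_{i'}S(u)\|\le\delta\qquad\text{whenever }u\in K_j\text{ and }i,i'>j. \tag{9}$$

Its *displacement* is $\Delta=\min_{u\in K_{L-1}}\|u-S(u)\|$.

**Lemma 6 (One level per query).** *Suppose there is a ladder of height $L=k+1$, gap $\delta<2M$ and displacement $\Delta$. Then, for every $\eta>0$, the conclusion of Theorem 3 holds with $\Delta$ in place of $\Phi(2M)$.*

*Proof.* Choose $\varepsilon>0$ with $\delta/2+\varepsilon D\le M$ and $2\varepsilon D\le\eta$, and choose an integer $J\ge L/(\varepsilon\eta)$. A *key* is a string in $\Sigma=\{1,\dots,J\}^L$. Write $\sigma_{\le j}$ for the first $j$ symbols of $\sigma$, and $|\sigma\wedge\tau|$ for the length of the longest common prefix of two keys.

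**Domain and maps.** Give $K^\Sigma$ the maximum norm, and define
$$E_\tau u=\big(P_{|\sigma\wedge\tau|}u\big)_{\sigma\in\Sigma},\qquad C=\operatorname{conv}\bigcup_{\tau\in\Sigma}E_\tau K,\qquad T_\sigma(x)=E_\sigma S(x^\sigma).$$
Here $x^\sigma\in K$ is the $\sigma$-block of $x$. Each $E_\tau$ is affine and nonexpansive. Thus $C\subset K^\Sigma$ is a polytope of diameter at most $D$, and each $T_\sigma$ is a $\gamma$-Lipschitz self-map of $C$.

By triangulating $C$ on its vertices, fix a measurable convex representation
$$x=\sum_\tau\lambda_\tau(x)E_\tau u_\tau(x),\qquad u_\tau(x)\in K.$$
For $0\le j\le k$, call $x$ *$j$-shallow* for $\sigma$ if
$$\sum_{\tau:\,|\sigma\wedge\tau|>j}\lambda_\tau(x)\le\varepsilon. \tag{10}$$
This condition depends on $\sigma$ only through $\sigma_{\le j+1}$. The point
$$P_jx^\sigma=\sum_\tau\lambda_\tau(x)P_{\min(j,|\sigma\wedge\tau|)}u_\tau(x)$$
depends on $\sigma$ only through $\sigma_{\le j}$. Under (10), it lies within $\varepsilon D$ of $x^\sigma$.

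**Oracle.** If $x$ is not $j$-shallow for any $j\le k$, put $v_\sigma(x)=T_\sigma(x)$. Otherwise take the least such $j$ and set $u=P_jx^\sigma$. Let $v_\sigma(x)$ be the center of the smallest coordinate box containing
$$V=\{E_\tau S(u):\ |\sigma\wedge\tau|>j\}.$$
For two keys $\tau,\tau'$ occurring here and any key $\pi$, the numbers $|\pi\wedge\tau|$ and $|\pi\wedge\tau'|$ are either equal or both greater than $j$. By (9), $V$ has diameter at most $\delta$. Since $E_\sigma S(u)\in V$,
$$\|v_\sigma(x)-T_\sigma(x)\|\le\delta/2+\|u-x^\sigma\|\le M .$$
Moreover, whenever $x$ is $i$-shallow, the least index $j\le i$ and the set $V$ are determined by $x$ and $\sigma_{\le i+1}$. The same is therefore true of $v_\sigma(x)$.

**Information.** Fix the seed of the algorithm and draw $\sigma$ uniformly. Let $\mathcal G_j$ be the event that $x_i$ is $i$-shallow for every $i<j$. By induction, $\mathcal G_j$ is determined by $\sigma_{\le j}$, and on $\mathcal G_j$ the point $x_j$ is a function of $\sigma_{\le j}$.

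Condition on a prefix $\sigma_{\le j}$ for which $\mathcal G_j$ holds. The next symbol is uniform, so the left side of (10) at $x_j$ has mean at most $1/J$. Markov's inequality gives $\Pr(\mathcal G_j\setminus\mathcal G_{j+1})\le1/(J\varepsilon)$ for $0\le j\le k$. Hence $\Pr(\mathcal G_{k+1})\ge1-\eta$.

On $\mathcal G_{k+1}$, the block $x_k^\sigma$ lies within $\varepsilon D$ of $K_k=K_{L-1}$. The $\sigma$-block of $T_\sigma(x_k)$ is $S(x_k^\sigma)$, so
$$\mathrm{res}_{T_\sigma}(x_k)\ge\|x_k^\sigma-S(x_k^\sigma)\|\ge\Delta-2\varepsilon D\ge\Delta-\eta.$$
Averaging over the seed completes the proof. □

If $\delta<M$, the oracle can instead return $E_\sigma P_{j+1}S(u)\in C$. This point is also determined by $x$ and $\sigma_{\le j+1}$, and its error is at most $\delta+\varepsilon D$. This variant gives the lower bound $\Phi(M)$ stated in Section 4 for estimates inside the domain.

## C THE TREE LADDER

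**Proposition 7 (A ladder matching the upper bound).** *For $0<\gamma<1$, $\delta,\eta>0$ and $L\ge1$, there is a ladder of height $L$, gap $\delta$ and displacement at least $\Phi(\delta)-\eta$.*

### C.1 Construction

The integers $n\ge2$ and $m\ge1$ will be chosen at the end of the proof.

**Trees.** A *$t$-level tree* is a labeling $A$, with values in $\{0,\dots,L\}$, of the strings over $\{1,\dots,m\}$ of length less than $t$. The empty string $\varnothing$ is the root, and $A[i]$ is the $(t-1)$-level subtree $w\mapsto A(iw)$. Set $\rho_0=0$ and
$$\rho_t(A,A')=\min\Big\{D,\ \delta\,\mathbf 1\{A(\varnothing)\ne A'(\varnothing)\}+\frac\gamma m\sum_{i=1}^m\rho_{t-1}(A[i],A'[i])\Big\}. \tag{11}$$
Induction on $t$ shows the following.

- The function $\rho_t$ is a metric.
- It is unchanged when both labelings are composed with the same automorphism of the rooted tree.
- The distance does not increase when one function is applied to all labels of both trees, or when both bottom levels are deleted.

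**Domain.** Call a tree *monotone* if no child has a larger label than its parent. Let $K$ be the simplex of probability distributions on monotone $n$-level trees, with the transport distance
$$W(\mu,\nu)=\min\{\mathbb E\,\rho_n(A,A'):\ A\sim\mu,\ A'\sim\nu\}\le D .$$
The $1$-Lipschitz functions on this finite set of trees that vanish at one fixed tree form a polytope. By Kantorovich duality, $W(\mu,\nu)=\max_f|\mathbb E_\mu f-\mathbb E_\nu f|$, where $f$ ranges over the vertices of that polytope. Thus $\mu\mapsto(\mathbb E_\mu f)_f$ identifies $K$, affinely and isometrically, with a polytope in a maximum-norm space.

**Maps.** Let $P_j$ act on distributions by replacing each label $l$ with $\min(l,j)$. These maps are affine and nonexpansive, with $P_iP_j=P_{\min(i,j)}$ and $P_L=\mathrm{Id}$. The set $K_j$ consists of the distributions using only labels at most $j$.

For an $n$-level tree $A$, obtain $A^+$ by deleting the bottom level and replacing each label $l$ with $\min(l+1,L)$. Define $S(\mu)$ as the law of the monotone tree $\widehat A$ given by
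$$\widehat A(\varnothing)=L,\qquad \widehat A[i]=A_i^+,\qquad A_1,\dots,A_m\text{ independent with law }\mu .$$
Using $m$ independent optimal couplings of $\mu$ and $\nu$ in (11) gives $W(S(\mu),S(\nu))\le\gamma W(\mu,\nu)$.

If $\mu\in K_j$, all labels of $\widehat A$ below the root are at most $j+1$. Truncating at $i>j$ therefore affects only the root, which proves (9). We have a ladder of gap $\delta$, and it remains to bound its displacement.

### C.2 A cycle inequality

Let $\xi_1,\xi_2,\dots$ be independent, identically distributed letters from a measurable alphabet. Fix a measurable family of nonempty words, called *stopped*, that is closed under appending letters on the right. Let $\kappa$ be the least $r$ for which $\xi_1\cdots\xi_r$ is stopped. If there is none, put $\kappa=\infty$ and $\gamma^\kappa=0$. Let $N_r$ count the stopped words among the $r$ cyclic rotations of $\xi_1\cdots\xi_r$.

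**Lemma 8 (Cycles without a stopped rotation).** *For $0<\gamma<1$,*
$$\sum_{r\ge1}\frac{\gamma^r}r\Pr\{N_r=0\}\ge-\ln\big(1-\gamma+\mathbb E\gamma^\kappa\big).$$

*Proof.* Put $\beta=\mathbb E\gamma^\kappa$ and
$$F(s)=\sum_{r\ge1}\frac{\gamma^r}r\,\mathbb E(1-s)^{N_r},\qquad0\le s\le1.$$
Then $F(0)=-\ln(1-\gamma)$, and $F(1)$ is the sum to be bounded. Since $N_r\le r$, the series can be differentiated term by term.

Fix $s\in(0,1)$, and mark each letter independently with probability $s$. Call a word

- *active* if it is stopped and its first letter is marked;
- *clean* if none of its suffixes, including the word itself, is active;
- *critical* if it is active and deleting its first letter leaves a clean word.

The empty word is clean. Let $g_r$ and $h_r$ be the probabilities that a word of length $r$ is clean and critical, respectively. Put $G=\sum_{r\ge0}\gamma^rg_r$ and $H=\sum_{r\ge1}\gamma^rh_r$.

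Deleting the first letter leaves a clean word exactly when the original word is clean or critical. Thus $g_{r-1}=g_r+h_r$, which gives $(1-\gamma)G=1-H$.

A critical word consists of its shortest stopped prefix, with the first letter marked, followed by a clean word. Independence therefore gives $H\le s\beta G$. Combining the two relations yields
$$H\le\frac{s\beta}{1-\gamma+s\beta}.$$

Exactly one rotation of a word of length $r$ is active with probability $\mathbb E[N_rs(1-s)^{N_r-1}]$. By cyclic symmetry, this equals $r$ times the probability that the unrotated word is the only active rotation. Such a word is critical, because an active proper suffix would extend to another active rotation. Hence
$$-sF'(s)=\sum_{r\ge1}\frac{\gamma^r}r\,\mathbb E\big[N_rs(1-s)^{N_r-1}\big]\le H .$$
It follows that $F'(s)\ge-\beta/(1-\gamma+s\beta)$. Integrating over $[0,1]$ gives $F(1)\ge-\ln(1-\gamma+\beta)$. □

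### C.3 Proof of the displacement bound

*Proof of Proposition 7.* The argument has five steps.

**Step 1: boundedly many shapes.** We claim that, for each $t$ and $\varepsilon>0$, the $t$-level trees can be partitioned into at most $Q(t,\varepsilon)$ classes with two properties. First, any $A,A'$ in one class satisfy $\rho_t(A\circ g,A')\le\varepsilon$ for some automorphism $g$. Second, $Q(t,\varepsilon)$ does not depend on $m$.

For $t=1$, classify trees by their label. For $t>1$, take the partition for $(t-1,\varepsilon/2)$, and write $Q'=Q(t-1,\varepsilon/2)$. For each tree, record the root label and the fraction of its $m$ subtrees in each class, rounded down to a multiple of $\varepsilon/(2DQ')$. The number of possible records is bounded independently of $m$.

If two trees have the same record, their subtrees can be matched within classes, apart from a fraction at most $\varepsilon/(2D)$. Align each matched pair by its automorphism and pair the remaining subtrees arbitrarily. By (11), the resulting distance is at most $\varepsilon/2+\varepsilon/2$. This proves the claim.

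**Step 2: comparison with an independent tree.** Fix $\mu\in K_{L-1}$ and $\varepsilon>0$, and put $Q=Q(n-1,\varepsilon)$. Extend an optimal coupling of $A\sim\mu$ and $\widehat A\sim S(\mu)$ to a random tuple
$$\omega=(A,A_1,\dots,A_m),$$
where the $A_i$ are the mutually independent samples defining $\widehat A$. They may depend on $A$. Since $\mu\in K_{L-1}$, the root labels of $A$ and $\widehat A$ always differ. Therefore
$$W(\mu,S(\mu))=\mathbb E\min\{D,\ \delta+\gamma\,\bar\rho(\omega)\},\qquad \bar\rho(\omega)=\frac1m\sum_{i=1}^m\rho_{n-1}(A[i],A_i^+). \tag{12}$$

Let $\theta(\omega)$ be the total variation distance between the empirical class distribution of $A_1^+,\dots,A_m^+$ and the law of the class of $A_1^+$. If that law has probabilities $\pi_c$, then
$$\mathbb E\theta\le\tfrac12\sum_c\sqrt{\pi_c/m}\le\sqrt{Q/m}.$$

Conditionally on $\omega$, couple a uniform index $I\in\{1,\dots,m\}$ with a tuple $\omega'=(A',\dots)$ having the unconditional law of $\omega$. Choose the coupling so that $A_I^+$ and $(A')^+$ lie in the same class with probability $1-\theta(\omega)$. When they do, choose an automorphism $g$ with $\rho_{n-1}(A_I^+\circ g,(A')^+)\le\varepsilon$. Otherwise let $g$ be the identity. Automorphism invariance and the triangle inequality give
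$$\mathbb E\big[\rho_{n-1}(A[I]\circ g,(A')^+)\,\big|\,\omega\big]\le\bar\rho(\omega)+\varepsilon+D\theta(\omega). \tag{13}$$

The conditional law of $\omega'$ does not depend on $\omega$, so these two tuples are independent. All variables take finitely many values. We may therefore realize $(I,g)$ as a fixed function of $(\omega,\omega',U')$, where $U'$ is an independent uniform variable on $[0,1]$. Given $\omega$ alone, $I$ is uniform.

**Step 3: words select vertices.** Let the letters $\xi_t=(\omega_t,U_t)$ be independent copies of $(\omega',U')$. Write $A^t$ for the first tree in $\omega_t$. Let $(I_1,g_1)$ be the value of the function from Step 2 at $(\omega_1,\omega_2,U_2)$. To each word of length $r\le n$, assign a vertex of depth $r-1$ and a label by
$$w(\xi_1)=\varnothing,\qquad w(\xi_1\cdots\xi_r)=I_1\,g_1\big(w(\xi_2\cdots\xi_r)\big),\qquad \ell(\xi_1\cdots\xi_r)=A^1\big(w(\xi_1\cdots\xi_r)\big).$$
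The middle expression is a concatenation of strings. Both $w$ and $\ell$ are deterministic functions of the word.

For $r<n$, the vertex $w(\xi_1\cdots\xi_{r+1})$ is a child of $w(\xi_1\cdots\xi_r)$, and it is uniform among the children given $\xi_1,\dots,\xi_r$. For $r=1$, this is the uniformity of $I_1$. For $r\ge2$, it follows from the same statement for $\xi_2\cdots\xi_r$, because $\xi_1$ is independent of the later letters and $(I_1,g_1)$ is determined by $\xi_1,\xi_2$. Monotonicity of $A^1$ now gives
$$\ell(\xi_1\cdots\xi_r)\le\ell(\xi_1\cdots\xi_{r-1})\qquad(2\le r\le n). \tag{14}$$

Call a word of length $r\le n$ *mismatched* if $r=1$ or $\ell(\xi_1\cdots\xi_r)\ne\ell(\xi_2\cdots\xi_r)+1$. Every word of length $r\le n$ has a mismatched rotation. Indeed, if $r\ge2$ and no rotation were mismatched, (14) would give
$$\ell(\xi_{i+1}\cdots\xi_{i+r-1})+1\le\ell(\xi_i\cdots\xi_{i+r-2})$$
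for every $i$, with indices taken modulo $r$. Summing over $i$ would give $r\le0$.

**Step 4: the cost along a random path.** Put $Y=A^1[I_1]\circ g_1$ and $Y'=(A^2)^+$. For $2\le r\le n$, their labels at the vertex $w(\xi_2\cdots\xi_r)$ are $\ell(\xi_1\cdots\xi_r)$ and $\ell(\xi_2\cdots\xi_r)+1$, respectively. The second identity uses $\mu\in K_{L-1}$. Thus $Y$ and $Y'$ differ at this vertex exactly when $\xi_1\cdots\xi_r$ is mismatched.

Call the one-letter word $\xi_1$ *capped* if $\delta+\gamma\bar\rho(\omega_1)\ge D$. For $2\le r\le n$, call $\xi_1\cdots\xi_r$ *capped* if the subtrees of $Y$ and $Y'$ rooted at $w(\xi_2\cdots\xi_r)$ are at distance $D$. A word of any length is *stopped* if it has a capped prefix. Define $\kappa$ and $N_r$ as in Appendix C.2.

By (12) and (13),
$$W(\mu,S(\mu))+\varepsilon+D\sqrt{Q/m}\ \ge\ \mathbb E\Big[D\,\mathbf 1\{\kappa=1\}+\mathbf 1\{\kappa>1\}\big(\delta+\gamma\rho_{n-1}(Y,Y')\big)\Big]. \tag{15}$$
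Given $\xi_1,\xi_2$, the trees $Y,Y'$ are fixed, and the vertices $w(\xi_2\cdots\xi_r)$ for $2\le r\le n$ form a uniform random path from their root. Expand (11) along this path until the first vertex at which the minimum equals $D$. The right side of (15) becomes
$$\delta\sum_{r=1}^n\gamma^{r-1}\Pr\{\xi_1\cdots\xi_r\text{ is mismatched and not stopped}\}+D\,\mathbb E\gamma^{\kappa-1}. \tag{16}$$

**Step 5: summing over cycles.** If $N_r=0$, Step 3 supplies a rotation that is mismatched and not stopped. All rotations have the same law, so the probability in (16) is at least $\Pr\{N_r=0\}/r$.

Put $b=\mathbb E\gamma^{\kappa-1}\in[0,1]$. By Lemma 8, the expression (16) is at least
$$Db-\frac\delta\gamma\ln(1-\gamma+\gamma b)-\frac{\delta\gamma^n}{1-\gamma},$$
where the last term bounds the omitted terms with $r>n$. The first two terms equal
$$\int_0^bD\,dq+\int_b^1\frac{\delta\,dq}{1-\gamma+\gamma q}\ \ge\ \Phi(\delta).$$
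Consequently, every $\mu\in K_{L-1}$ satisfies
$$W(\mu,S(\mu))\ge\Phi(\delta)-\frac{\delta\gamma^n}{1-\gamma}-\varepsilon-D\sqrt{Q/m}.$$
Choose $n$ so that the first loss is at most $\eta/3$, and set $\varepsilon=\eta/3$. This fixes $Q$, independently of $m$ and $\mu$. Finally, choose $m$ so that the last loss is at most $\eta/3$. □

## D PROOFS OF THE LOWER BOUND AND ITS CONSEQUENCES

*Proof of Theorem 3.* By dominated convergence, (1) is continuous in $(\gamma,\delta)$. Choose $0<\gamma'<\gamma$ and $0<\delta<2M$ so that the integral at $(\gamma',\delta)$ is at least $\Phi(2M)-\eta/3$. Proposition 7 gives a ladder of height $k+1$, gap $\delta$ and displacement at least $\Phi(2M)-2\eta/3$. Its map is $\gamma'$-Lipschitz, hence $\gamma$-Lipschitz. Lemma 6, applied with $\eta/3$, proves the first assertion.

For the second assertion, we use the standard shift. Let $L=k+1$ and $K=[0,D]^L$. Let $P_j$ set all coordinates after the $j$th to zero, and put $S(u)=(D,u_1,\dots,u_{L-1})$. This is a ladder with $\gamma=1$ and gap zero. If $u\in K_{L-1}$, the $L$ coordinates of $S(u)-u$ sum to $D$. The displacement is therefore at least $D/(k+1)$, and Lemma 6 applies. □

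*Proof of Corollary 4.* The lower bounds follow from Theorem 3 as $\eta\downarrow0$.

For the upper bound, write $\phi=\Phi(2M)$, $h=D/(k+1)$ and $a=1+t$. The right side of (6) is at most
$$(1+1/t)\big((1+t)h+\phi\big)=\phi+2h+th+\frac{\phi+h}t .$$
At $t=\sqrt{(\phi+h)/h}$, this equals $(\sqrt{\phi+h}+\sqrt h)^2$. At $t=1$, it equals $4h+2\phi\le6\max\{h,\phi\}$. □

*Proof of Corollary 5.* The proof of (5) uses neither compactness nor finite dimension. Apply it with $\gamma=1$, $R=\mathrm{Id}$ and $y_j=f(x_j)$. Letting $k\to\infty$ and then $a\to\infty$ gives the upper bound.

For equality, Proposition 7 with $\gamma$ close to one gives, for each $L\ge1$, a tree ladder $K^{(L)}$ of height $L$, gap $\delta$ and displacement at least $\delta\ln(eD/\delta)-1/L$. Let $C$ consist of the sequences $x=(\mu_L)_{L\ge1}\in\prod_LK^{(L)}$ in which the labels used by all the $\mu_L$ have a common finite bound. Let $j(x)$ be the least such bound. With the supremum distance, $C$ is a convex subset of $\ell_\infty$ of diameter at most $D$. Using the maps of the $L$th ladder in the $L$th component, define
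$$f(x)_L=P_{\min(j(x)+1,\,L)}\,S(\mu_L).$$
All labels in $f(x)$ are at most $j(x)+1$, so $f$ maps $C$ into $C$.

Suppose that $j(x)\le j(x')$. Replacing $j(x)$ by $j(x')$ in the definition of $f(x)$ changes only root labels, and so moves $f(x)$ by at most $\delta$. The resulting point lies within $\|x-x'\|$ of $f(x')$, because each $P_iS$ is nonexpansive. Hence $\|f(x)-f(x')\|\le\|x-x'\|+\delta$.

For $L>j(x)$, the distribution $f(x)_L$ is obtained from $S(\mu_L)$ by replacing the root label $L$ with $j(x)+1$. Neither label occurs under $\mu_L$, so this replacement changes no transport cost from $\mu_L$. Therefore
$$\|x-f(x)\|\ge W(\mu_L,S(\mu_L))\ge\delta\ln(eD/\delta)-1/L .$$
Letting $L\to\infty$ shows that $f$ moves every point by at least $\delta\ln(eD/\delta)$. □
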